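\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cang}{\overline{\angle}}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Squares and the Proximal Point Algorithm]{Almost Euclidean Squares Determine the Worst-Case Order of the Constant-Step Proximal Point Algorithm for Monotone Equilibrium Problems in Hadamard Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Khatibzadeh and Mohebbi \cite{km} showed that the steps of the proximal point algorithm for a solvable equilibrium problem in a Hadamard space $X$ tend to zero. In this paper we determine, for each $X$, how fast this happens in the worst case, when the bifunction is monotone and convex in its second variable and the parameter is constant. Let $\sigma_X(\eps)$ be the supremum of the numbers $\ell$ for which $X$ contains a quadrilateral with sides at most $\ell$ and diagonals at least $\sqrt{2-\eps}\,\ell$. First we prove that such a quadrilateral produces almost flat discs at all smaller scales, with an error that is quadratic in the scale. Then we construct from each almost flat disc a monotone bifunction on which the algorithm is slow. Next we prove the matching upper bound. For initial distance at most $R\leq\diam X$ from a solution, the worst-case length of the $N$th step is, up to absolute constants,
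$$\frac RN+\frac{\min\{R,\sigma_X(N^{-1/2})\}}{\sqrt N}.$$
Finally, we list all the rates that occur. The rate is $1/N$ in $\mathbb R$-trees, and no other Hadamard space has a rate better than $N^{-3/4}$. A power $N^{-\gamma}$ is the rate of some Hadamard space if and only if $\gamma\in[\frac12,\frac34]\cup\{1\}$.
\end{abstract}

\maketitle

\section{\bf Introduction}
\noindent
Let $(X,d)$ be a geodesic metric space. A comparison triangle for $x,y,z\in X$ is a triangle $\bar x,\bar y,\bar z$ in the Euclidean plane with the same side lengths. If distances between points of a geodesic triangle never exceed the corresponding distances in its comparison triangle, then $X$ is a CAT(0) space. If it is also complete, it is a Hadamard space. Comparison with the plane of curvature $-\kappa<0$ defines CAT($-\kappa$) spaces. From now on $X$ is a Hadamard space. We write $[x,y]$ for the geodesic segment from $x$ to $y$, and $(1-t)x\oplus ty$ for its point at distance $td(x,y)$ from $x$. The quasi-linearization of Berg and Nikolaev \cite{bn} is
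$$\langle\overrightarrow{xy},\overrightarrow{zw}\rangle=\tfrac12\{d^2(x,w)+d^2(y,z)-d^2(x,z)-d^2(y,w)\}.$$

\begin{lemma}\label{metric}
For all $x,y,z,w\in X$ and $s,t\in[0,1]$, we have\\
(i) $d^2((1-t)x\oplus ty,z)\leq(1-t)d^2(x,z)+td^2(y,z)-t(1-t)d^2(x,y)$,\\
(ii) $d^2(x,w)+d^2(y,z)\leq d^2(x,z)+d^2(y,w)+2d(x,y)d(z,w)$,\\
(iii) $s(1-s)d^2(x,y)+t(1-t)d^2(z,w)$ is at most
$$(1-s)(1-t)d^2(x,z)+(1-s)td^2(x,w)+s(1-t)d^2(y,z)+std^2(y,w).$$
\end{lemma}

\begin{proof}
For (i) see \cite{bacbook}. Part (ii) is the Cauchy--Schwarz inequality, see \cite{bn}. Part (iii), for which see also \cite{sturm}, follows by applying (i) in both variables to $d^2((1-s)x\oplus sy,(1-t)z\oplus tw)\geq0$.
\end{proof}

For $q,q'\neq p$, let $\cang_p(q,q')$ be the angle at $\bar p$ in a comparison triangle for $p,q,q'$.

\begin{lemma}\label{angles}
(i) $\cang_p(q,q')$ does not increase when $q$ and $q'$ move towards $p$ along geodesics. Its limit, the Alexandrov angle $\angle_p(q,q')$, is continuous in $(q,q')$ and satisfies the triangle inequality.\\
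(ii) If $p\notin[q,q']$ and $w\in[q,q']$, then $\cang_p(q,w)+\cang_p(w,q')\leq\cang_p(q,q')$.\\
(iii) If $p$ is the point of $[y,z]$ nearest to $x$ and $p\neq x,y$, then $\angle_p(x,y)\geq\pi/2$.\\
(iv) If $\gamma,\gamma'$ are geodesics, then $t\mapsto d(\gamma(t),\gamma'(t))$ is convex.
\end{lemma}

\begin{proof}
In \cite{bh}, see II.3.1, II.3.3 and I.1.14 for (i), Alexandrov's lemma I.2.16 for (ii), II.2.4 for (iii) and II.2.2 for (iv).
\end{proof}

We say that a function $G$ is strongly convex with constant $b>0$ if
$$G((1-t)x\oplus ty)\leq(1-t)G(x)+tG(y)-bt(1-t)d^2(x,y).$$
If $G$ is also continuous and nonnegative, then it has a unique minimizer $y^*$ on each nonempty closed convex set, and on this set
\begin{equation}\label{variance}
G(y)\geq G(y^*)+b\,d^2(y,y^*)
\end{equation}
(see \cite{bacbook,sturm}). The space $X$ is an $\mathbb R$-tree if all its geodesic triangles are tripods. Any four points of an $\mathbb R$-tree satisfy
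\begin{equation}\label{fourpoint}
d(p_1,p_3)+d(p_2,p_4)\leq\max\{d(p_1,p_2)+d(p_3,p_4),\ d(p_2,p_3)+d(p_4,p_1)\}.
\end{equation}

Let $K\subset X$ be nonempty, closed and convex, and let $f:K\times K\to\mathbb R$. The solution set $S(f,K)$ of the equilibrium problem consists of the points $x^*\in K$ with $f(x^*,y)\geq0$ for every $y\in K$. We use the following conditions, with the labels of \cite{km}.\\
$P1$: $f$ vanishes on the diagonal of $K\times K$.\\
$P2$: $f$ is upper semicontinuous in its first variable.\\
$P3$: $f$ is convex and lower semicontinuous in its second variable.\\
$P4$: $f$ is monotone, that is, $f(x,y)+f(y,x)\leq0$ on $K\times K$.\\
Given $x_0\in X$ and parameters $\lambda_k>0$, the proximal point algorithm produces points $x_k\in K$, $k\geq1$, with
\begin{equation}\label{ppa}
f(x_k,y)+\lambda_k\langle\overrightarrow{x_{k-1}x_k},\overrightarrow{x_ky}\rangle\geq0,\qquad\forall y\in K.
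\end{equation}
Under $P4$ there is at most one such $x_k$ for each $x_{k-1}$ (Section 3 of \cite{km}). Put $s_k=d(x_{k-1},x_k)$. The residual $\lambda_ks_k$ measures the accuracy of $x_k$, because $f(x_k,y)\geq-\lambda_ks_kd(x_k,y)$ for all $y\in K$.

\begin{definition}
For $N\geq1$ and $0<R<\infty$, let $W_X(N,R)$ be the supremum of $s_N$ over all $K$, all $f$ satisfying $P1$--$P4$, and all $x_0,\dots,x_N$ which satisfy \eqref{ppa} with $\lambda_k=1$ and have $d(x_0,x^*)\leq R$ for some $x^*\in S(f,K)$.
\end{definition}

Any other constant parameter $\lambda$ gives the same quantity, since $f$ can be replaced by $f/\lambda$. As usual in worst-case analysis, the bifunction may depend on $N$. We compare $W_X$ with an invariant of the four-point subsets of $X$.

\begin{definition}
Let $\eps\geq0$ and $\ell>0$. Points $p_1,p_2,p_3,p_4\in X$ form an $\eps$-square of side $\ell$ if the four distances between cyclically consecutive points are at most $\ell$ and
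$$d^2(p_1,p_3)\geq(2-\eps)\ell^2,\qquad d^2(p_2,p_4)\geq(2-\eps)\ell^2.$$
Let $\sigma_X(\eps)\in[0,\infty]$ be the supremum of the sides of $\eps$-squares in $X$, and $0$ if there is none. It is a nondecreasing function of $\eps$.
\end{definition}

Khatibzadeh and Mohebbi \cite[Lemma 5.1 and Theorem 5.2]{km} proved that $s_k\to0$ for a class of solvable pseudo-monotone problems, and deduced the $\triangle$-convergence of $\{x_k\}$ when $f$ is $\triangle$-upper semicontinuous in its first variable. Resolvents of monotone bifunctions were studied further in \cite{kk,kc}. Proximal methods in Hadamard spaces have also been developed for convex functions \cite{bac}, monotone vector fields \cite{ck} and strongly quasiconvex bifunctions \cite{dp}. In Hilbert spaces the estimate $s_N\leq R/\sqrt N$ is due to Br\'ezis and Lions \cite{bl}. Gu and Yang \cite{gy} found the best constant, which is attained by a rotation of the plane. The argument of Br\'ezis and Lions remains valid in CAT(0) spaces; see \cite{all,lns} for quantitative results in this setting. These upper bounds are the same for all spaces, while the rotation is available only in a space that contains a flat disc. The obstacle to moving it elsewhere is pointed out in Section 3 of \cite{km}: the functions $y\mapsto\langle\overrightarrow{zx},\overrightarrow{xy}\rangle$, which stand in for linear functionals, need not be convex.

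Our main result, Theorem \ref{main}, measures this obstacle in every Hadamard space. It says that for $R\leq\diam X$, the quantity $W_X(N,R)$ lies between two absolute multiples of
$$\frac RN+\frac{\min\{R,\sigma_X(N^{-1/2})\}}{\sqrt N}.$$
We assume no smoothness, local compactness or lower curvature bound. The bifunctions in our lower bounds satisfy all the hypotheses of Lemma 5.1 and Theorem 5.2 of \cite{km}, so they limit any uniform quantitative version of those results. The upper bound is proved only for monotone bifunctions and a constant parameter.

The plan of the paper is the following. In Section 2, we construct almost flat discs and show that $\sigma_X(\eps)$ is at least of order $\sqrt\eps$ unless $X$ is an $\mathbb R$-tree. Section 3 turns an almost flat disc into a bifunction on which \eqref{ppa} is slow. In Section 4, we prove the upper bound and the main theorem. Section 5 describes all possible rates and gives examples. The letters $c$ and $C$ denote positive absolute constants, whose values may change from one occurrence to the next.

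We end the introduction with some notation and a lemma for later use. For a triple $(x;y,z)$ in $X$, let $m$ be the midpoint of $[y,z]$, and put $\beta=\frac12d(y,z)$, $\mu=d(x,m)$,
\begin{align*}
\delta&=\tfrac12d^2(x,y)+\tfrac12d^2(x,z)-\beta^2-\mu^2,\\
\delta^*&=\max\{d^2(x,y),d^2(x,z)\}-\beta^2-\mu^2.
\end{align*}
By Lemma \ref{metric} (i), $0\leq\delta\leq\delta^*$.

\begin{lemma}\label{square}
If $p_1,\dots,p_4$ form an $\eps$-square of side $\ell$ and $\eps\leq1/8$, then the triple $(p_2;p_1,p_3)$ has $\beta,\mu\in[\ell/2,\ell]$ and $\delta^*\leq\eps\ell^2$.
\end{lemma}

\begin{proof}
Let $\ell=1$. Then $\beta^2\geq\frac12-\frac\eps4$, and $d^2(p_4,m)\leq1-\beta^2\leq\frac12+\frac\eps4$ by Lemma \ref{metric} (i). Since $2-\eps\leq d^2(p_2,p_4)\leq2\mu^2+2d^2(p_4,m)$, we get $\mu^2\geq\frac12-\frac{3\eps}4$. Hence $0\leq\delta^*\leq1-\beta^2-\mu^2\leq\eps$.
\end{proof}

\section{\bf Existence of Almost Flat Discs}
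\noindent
In this section, we find almost Euclidean discs in $X$, with sharp control of the error. That a space of dimension at least two contains almost Euclidean configurations at small scales is part of Kleiner's dimension theory \cite{kleiner}. We need the rate at which the error decreases with the scale.

\begin{definition}
An $\eta$-flat disc of radius $r>0$ in $X$ is a continuous map $u:\{\zeta\in\mathbb C:|\zeta|\leq r\}\to X$ such that
$$\big|d^2(u(\zeta),u(\xi))-|\zeta-\xi|^2\big|\leq\eta r^2\qquad\text{for all }\zeta,\xi.$$
\end{definition}

The points $u(r),u(\ii r),u(-r),u(-\ii r)$ form a $2\eta$-square of side $\sqrt{2+\eta}\,r$. So the existence of an $\eta$-flat disc of radius $r$ implies
\begin{equation}\label{discsquare}
\sigma_X(2\eta)\geq r.
\end{equation}
The first lemma is a stable form of Alexandrov's flat triangle lemma \cite[II.2.9]{bh}. The point is that the error is linear in $\delta$.

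\begin{lemma}\label{span}
If the comparison triangle of a triple $(x;y,z)$ has inradius at least $4r>0$, then $X$ contains a $(104\,\delta/r^2)$-flat disc of radius $r$.
\end{lemma}

\begin{proof}
Place $\bar x$ at the origin, and put $b_t=(1-t)\bar y+t\bar z$ and $\gamma(t)=(1-t)y\oplus tz$. Define a continuous map $u$ on the solid comparison triangle by
$$u(sb_t)=(1-s)x\oplus s\gamma(t),\qquad s,t\in[0,1],$$
and let $E(\xi,\zeta)=d^2(u(\xi),u(\zeta))-|\xi-\zeta|^2$. Then $E(b_t,b_{t'})=0$, and by Lemma \ref{metric} (i), $t\mapsto E(\xi,b_t)$ is convex for each $\xi$.

The convex function $\psi(t)=E(0,b_t)$ vanishes at $0$ and $1$, and $\psi(\frac12)=-\delta$. So $-2\delta\leq\psi\leq0$. Also $E(sb_t,s'b_t)=(s-s')^2\psi(t)$, and in particular $E(0,\cdot)\leq0$. Lemma \ref{metric} (i), which is an equality in the plane, gives
$$E(sb_t,\zeta)\leq(1-s)E(0,\zeta)+sE(b_t,\zeta)-s(1-s)\psi(t)\leq sE(b_t,\zeta)+\delta/2.$$
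Using this first for $\zeta=b_{t'}$ and then for arbitrary $\zeta$, we obtain $E\leq\delta$ everywhere.

Now let $\xi=sb_t$ and $\xi'=s'b_{t'}$ with $s,t,s',t'\in[\frac14,\frac34]$. The function $\tau\mapsto\delta-E(\xi,b_\tau)$ is concave and nonnegative on $[0,1]$, and it is at most $3\delta$ at $\tau=t$. Hence it is at most $12\delta$ everywhere. Thus $E(\xi,b_{t'})\geq-11\delta$, and likewise $E(\xi',b_t)\geq-11\delta$. Define $\alpha,\alpha'\in[0,\frac34]$ by
$$1-\alpha=\frac{1-s'}{1-ss'},\qquad1-\alpha'=\frac{1-s}{1-ss'}.$$
Then $(1-\alpha)\xi+\alpha b_{t'}=(1-\alpha')\xi'+\alpha'b_t$. So Lemma \ref{metric} (iii) with the weights $\alpha,\alpha'$ is an equality for the planar points $\xi,b_{t'},\xi',b_t$. We subtract it from the inequality for their images and use $E\leq\delta$:
$$-\tfrac{11}2\delta\leq\alpha(1-\alpha)E(\xi,b_{t'})+\alpha'(1-\alpha')E(\xi',b_t)\leq(1-\alpha)(1-\alpha')E(\xi,\xi')+\delta.$$
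Therefore $E(\xi,\xi')\geq-104\delta$.

The region $s,t\in[\frac14,\frac34]$ contains all points whose three barycentric coordinates are at least $\frac14$. These points form a copy of the triangle with ratio $\frac14$, which contains a disc of radius $r$. We restrict $u$ to this disc.
\end{proof}

The next lemma passes to smaller scales, by means of a discrete form of the Jacobi equation.

\begin{lemma}\label{hinge}
Let $p$ be at distance at least $a>0$ from $[q,q']$. Suppose that $A=\angle_p(q,q')>0$ and $\cang_p(q,q')\leq(1+\theta)A$, where $0\leq\theta\leq1$. Then for each $0<\alpha\leq A/100$, $X$ contains a $C\theta\alpha^2$-flat disc of radius $\alpha a/120$.
\end{lemma}

\begin{proof}
Let $n=\lfloor A/\alpha\rfloor\geq A/(2\alpha)$. By Lemma \ref{angles} (i), we can choose points $q=q_0,q_1,\dots,q_n,q_{n+1}=q'$, in this order on $[q,q']$, with $\angle_p(q_{j-1},q_j)=\alpha$ for $1\leq j\leq n$. The $n+1$ Alexandrov angles between consecutive points add up to at least $A$. By Lemma \ref{angles} (ii), the comparison angles add up to at most $(1+\theta)A$. Each comparison angle is at least the corresponding Alexandrov angle, so for some $j\leq n$,
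$$\cang_p(q_{j-1},q_j)\leq\alpha+\theta A/n\leq\alpha+2\theta\alpha.$$
Let $\gamma,\gamma':[0,a]\to X$ be the unit speed geodesics from $p$ towards $q_{j-1}$ and $q_j$, and let $g(t)=d(\gamma(t),\gamma'(t))$. By Lemma \ref{angles} (i) and (iv), the function $g_0(t)=g(t)-2t\sin(\alpha/2)$ is convex and $0\leq g_0(t)\leq2\theta\alpha t$. Consequently its slopes on $[0,3a/4]$ lie in $[0,8\theta\alpha]$, and
\begin{equation}\label{gsize}
\alpha a/5\leq g(t)\leq3\alpha a/2,\qquad t\in[a/4,a/2].
\end{equation}

Put $l=3\alpha a<a/10$. At least $a/(4l)$ of the points $a/4,\ a/4+l,\ a/4+2l,\dots$ lie in $[a/4,a/2]$. The second differences of $g_0$ with step $l$ at these points have a telescoping sum, which is at most $8\theta\alpha l$. So one of these points, say $t$, satisfies
$$g(t+l)+g(t-l)-2g(t)\leq32\theta\alpha l^2/a=288\,\theta\alpha^3a.$$
Consider the triple $(x;y,z)=(\gamma'(t);\gamma(t-l),\gamma(t+l))$. Lemma \ref{metric} (ii) gives
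$$d^2(\gamma(t),\gamma'(t\pm l))+d^2(\gamma'(t),\gamma(t\pm l))\leq2l^2+2g(t)g(t\pm l).$$
The sum of the two left-hand sides is at least $4g(t)^2+4l^2+2\delta$, by Lemma \ref{metric} (i) and the definition of $\delta$. Hence
$$\delta\leq g(t)\big(g(t+l)+g(t-l)-2g(t)\big)\leq432\,\theta\alpha^4a^2\leq\alpha^2a^2.$$

It remains to estimate the inradius. In the comparison triangle, the median from $\bar x$ has squared length $g(t)^2+\delta<l^2$. So the foot of the altitude from $\bar x$ lies in $[\bar y,\bar z]$, and all sides are at most $2l$. For each point $\gamma(t')$, comparing distances from $p$ gives $|t-t'|\leq d(x,\gamma(t'))$, and hence $g(t)\leq2d(x,\gamma(t'))$. By the CAT(0) inequality and \eqref{gsize}, the altitude is at least $g(t)/2\geq\alpha a/10$. The inradius is therefore at least $\alpha a/30$, and Lemma \ref{span} applies.
\end{proof}

\begin{proposition}\label{triangle}
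Suppose that a triple $(x;y,z)$ has $0<\mu\leq4\beta$ and $\delta^*\leq\mu\beta/2$. Then for each $0<r\leq c\mu$, $X$ contains a $\big(Cr^2\delta^*/(\mu^3\beta)\big)$-flat disc of radius $r$.
\end{proposition}

\begin{proof}
Let $\chi=\arcsin(\delta^*/(2\mu\beta))$, so that $\chi\leq\pi\delta^*/(4\mu\beta)\leq\pi/8$. By the law of cosines, $\cang_m(x,y)$ and $\cang_m(x,z)$ are at most $\pi/2+\chi$. Since $\angle_m(y,z)=\pi$, we get
$$A:=\angle_m(x,y)\geq\pi/2-\chi\geq1.$$
Take $q\in[m,x]$ and $q'\in[m,y]$ at distance $\mu/4$ from $m$. Then
\begin{equation}\label{deficit}
\cang_m(q,q')\leq\pi/2+\chi\leq A+2\chi\leq(1+2\chi)A.
\end{equation}
Each point of $[q,q']$ is within $\frac\mu4\sin\frac{5\pi}{16}\leq\frac{7\mu}{32}$ of $q$ or of $q'$, so its distance from $m$ is at least $\mu/32$. Now we apply Lemma \ref{hinge} with $p=m$, $a=\mu/32$, $\theta=2\chi$ and $\alpha=120r/a$.
\end{proof}

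\begin{theorem}\label{scales}
(i) If $X$ contains an $\eps$-square of side $\ell$ with $\eps\leq1/8$, then for each $0<r\leq c\ell$ it contains a $(C\eps r^2/\ell^2)$-flat disc of radius $r$.\\
(ii) If $0<\eps'\leq\eps\leq1/8$, then $\sigma_X(\eps')\geq c\sqrt{\eps'/\eps}\;\sigma_X(\eps)$.\\
(iii) If $X$ is an $\mathbb R$-tree, then $\sigma_X(\eps)=0$ for all $\eps<1$. Otherwise $\sigma_X(\eps)>0$ for all $\eps>0$.
\end{theorem}

\begin{proof}
(i) This follows from Lemma \ref{square} and Proposition \ref{triangle}.

(ii) Apply (i) with $r$ a small absolute multiple of $\sqrt{\eps'/\eps}\,\ell$, and use \eqref{discsquare}.

(iii) The first assertion follows from \eqref{fourpoint}. Suppose that all Alexandrov angles in $X$ are $0$ or $\pi$. Given $x,y,z$, Lemma \ref{angles} (iii) shows that the point of $[y,z]$ nearest to $x$ lies on both $[x,y]$ and $[x,z]$. So every triangle is a tripod. Thus, if $X$ is not an $\mathbb R$-tree, there is an angle $A=\angle_p(q,q')\in(0,\pi)$. Moving $q,q'$ towards $p$, we may assume that $\cang_p(q,q')\leq2A$. Since $A<\pi$, we have $p\notin[q,q']$. Lemma \ref{hinge} with $\theta=1$ and small $\alpha$, together with \eqref{discsquare}, gives $\sigma_X(\eps)>0$.
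\end{proof}

For the upper bound we use Proposition \ref{triangle} in the opposite direction.

\begin{corollary}\label{thin}
Let $\eps>0$ and $\sigma_X(\eps)<\varrho<\infty$. If a triple $(x;y,z)$ has $d(x,y)\leq h$, $d(x,z)\leq h$ and $\beta\geq h/4>0$, then
$$\mu^2\leq C\Big[\delta^*+\varrho^2+\Big(\frac{\varrho^2\delta^*}{\eps h}\Big)^{2/3}\Big].$$
\end{corollary}

\begin{proof}
We have $\mu\leq h\leq4\beta$. If $\delta^*>\mu\beta/2$, then $\mu^2\leq8\delta^*$. If $\varrho>c\mu$, with $c$ as in Proposition \ref{triangle}, the estimate is also clear. In the remaining case, the proposition gives an $\eta$-flat disc of radius $\varrho$ with $\eta\leq C\varrho^2\delta^*/(\mu^3h)$. By \eqref{discsquare}, $2\eta>\eps$. Hence $\mu^3\leq C\varrho^2\delta^*/(\eps h)$.
\end{proof}

\section{\bf An Auxiliary Bifunction}
\noindent
In this section, we imitate the planar rotation of \cite{gy} near an almost flat disc. The bifunction has to be exactly convex and exactly monotone on a convex subset of $X$, although we know nothing about $X$ away from the disc. We achieve this with averages of squared distances, as in the theory of barycenters \cite{sturm}.

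Let $u$ be an $\eta$-flat disc of radius $1$, where $\eta\leq\eta_0$ and $\eta_0\leq1/8$ is a sufficiently small absolute constant. We write $\zeta\cdot\xi$ for the real inner product on $\mathbb C$, and $\nu$ for the normalized arc length on the unit circle. For $y\in X$ and $w\in\mathbb C$, define
\begin{align*}
Q(y)&=\int d^2(y,u(\zeta))\,d\nu(\zeta),&a(y)&=-\frac1{1+\eta}\int d^2(y,u(\zeta))\,\zeta\,d\nu(\zeta),\\
\varphi(y)&=Q(y)-1-|a(y)|^2,&P_w(y)&=Q(y)-2w\cdot a(y).
\end{align*}
If $|w|\leq\frac12$, then $d\nu_w=(1+\frac2{1+\eta}w\cdot\zeta)\,d\nu$ is a probability measure with mean $w/(1+\eta)$, and
\begin{equation}\label{Pw}
P_w(y)=\int d^2(y,u(\zeta))\,d\nu_w(\zeta).
\end{equation}
For these $w$, the function $P_w$ is therefore nonnegative and strongly convex with constant $1$. In particular
$$K=\{y\in X:Q(y)\leq26/25\}$$
is closed and convex. Below, the constants in $O(\eta)$ are absolute.

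\begin{lemma}\label{coordinates}
(i) The map $a:X\to\mathbb C$ is nonexpansive.\\
(ii) If $|\xi|\leq1$, then $a(u(\xi))=\xi+O(\eta)$ and $\varphi(u(\xi))=O(\eta)$.\\
(iii) If $|a(y)|\leq2$, then $\varphi(y)\geq-C\eta$.\\
(iv) $u(1/10)\in K$, $\diam K\leq1$, and $|a|\leq\frac14$ on $K$.
\end{lemma}

\begin{proof}
(i) Fix $y,y'\in X$ and a unit vector $e$. Put $\zeta^*=\zeta-2(\zeta\cdot e)e$ and $G(\zeta)=d^2(y,u(\zeta))-d^2(y',u(\zeta))$. By Lemma \ref{metric} (ii),
$$|G(\zeta)-G(\zeta^*)|\leq2d(y,y')\,d(u(\zeta),u(\zeta^*)).$$
Also $\int(\zeta\cdot e)^2d\nu=\frac12$, and so $\int d^2(u(\zeta),u(\zeta^*))\,d\nu\leq2+\eta$. The reflection $\zeta\mapsto\zeta^*$ preserves $\nu$, hence
$$\Big|\int G(\zeta)\,\zeta\cdot e\,d\nu\Big|=\frac12\Big|\int(G(\zeta)-G(\zeta^*))\,\zeta\cdot e\,d\nu\Big|\leq d(y,y')\sqrt{1+\eta/2}.$$

(ii) This follows from $\int|\xi-\zeta|^2d\nu=1+|\xi|^2$ and $\int|\xi-\zeta|^2\zeta\,d\nu=-\xi$.

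(iii) By (i) and (ii), $Q(y)\geq\int|a(y)-a(u(\zeta))|^2d\nu=|a(y)|^2+1+O(\eta)$.

(iv) We have $Q(u(1/10))\leq1.01+\eta$. On $K$ we have $|a|\leq Q\leq2$, so (iii) gives $Q\geq1-C\eta$ and $|a|^2\leq\frac1{25}+C\eta\leq\frac1{16}$. For $y,y'\in K$, strong convexity of $Q$ at their midpoint gives $\frac14d^2(y,y')\leq\frac1{25}+C\eta\leq\frac14$.
\end{proof}

Now define, for all $x,y\in X$,
$$F(x,y)=(\ii a(x))\cdot a(y)+\varphi(y)-\varphi(x),\qquad w(x)=(1-\ii/2)\,a(x).$$
Expanding the squares, we find
\begin{equation}\label{Fform}
F(x,y)=P_{w(x)}(y)-P_{w(x)}(x)-|a(y)-a(x)|^2.
\end{equation}
The function $\varphi$ is almost zero on the disc. Nevertheless it corrects the lack of convexity of the first term of $F$ on the whole of $K$.

\begin{lemma}\label{bifunction}
On $K\times K$, the bifunction $F$ is Lipschitz, satisfies $P1$--$P4$ and is $\triangle$-upper semicontinuous in its first variable. Moreover $S(F,K)\neq\varnothing$.
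\end{lemma}

\begin{proof}
Clearly $F$ is Lipschitz on bounded sets and $F(x,y)=-F(y,x)$. This gives $P1$, $P2$ and $P4$. For $P3$, take $x,y_0,y_1\in K$ and $y_t=(1-t)y_0\oplus ty_1$. Put $w=a(y_t)-\frac\ii2a(x)$, so that $|w|\leq\frac12$. As a function of $y$,
$$F(x,y)=P_w(y)-|a(y)-a(y_t)|^2+\text{constant}.$$
Since $a$ is nonexpansive,
$$(1-t)|a(y_0)-a(y_t)|^2+t|a(y_1)-a(y_t)|^2\leq t(1-t)d^2(y_0,y_1).$$
Strong convexity of $P_w$ now gives $F(x,y_t)\leq(1-t)F(x,y_0)+tF(x,y_1)$. It follows also that $F(\cdot,y)=-F(y,\cdot)$ is concave and continuous, and so it is $\triangle$-upper semicontinuous (see \cite{bac}).

For $|w|\leq\frac12$, let $y_w$ minimize $P_w$ on $K$. As $P_w-P_{w'}$ is $2|w-w'|$-Lipschitz, \eqref{variance} shows that $y_w$ is continuous in $w$. By Brouwer's theorem, the self-map $w\mapsto w(y_w)$ of the disc $|w|\leq\frac12$ has a fixed point. For the corresponding $x^*=y_w$, \eqref{variance} and \eqref{Fform} give $F(x^*,y)\geq d^2(x^*,y)-|a(y)-a(x^*)|^2\geq0$ for all $y\in K$.
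\end{proof}

In the next proof we compare two implicit schemes by adding their defining inequalities. This is a standard device in nonlinear semigroup theory (see \cite{kob}). Here one scheme runs in $X$ and the other in the plane.

\begin{theorem}\label{lower}
Suppose that $X$ contains an $\eta$-flat disc of radius $r$ with $\eta\leq\eta_0$, and let $\lambda_1,\dots,\lambda_N>0$. Then there are a closed convex set $K$ with $\diam K\leq r$, a bifunction $f$ with all the properties in Lemma \ref{bifunction}, and points $x_0,\dots,x_N\in K$ satisfying \eqref{ppa}, such that
$$\lambda_Ns_N\geq\frac{cr}{\sqrt\Sigma+\eta T},\qquad\text{where}\quad T=\sum_{k=1}^N\lambda_k^{-1},\quad\Sigma=\sum_{k=1}^N\lambda_k^{-2}.$$
\end{theorem}

\begin{proof}
The scheme \eqref{ppa} is unchanged when $d$ is divided by $r$ and $f$ by $r^2$. So we may assume that $r=1$ and use the notation above. Let $c_0\leq1/400$ be a small absolute constant, and put
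$$\omega=\frac{c_0}{\sqrt\Sigma+\eta T},\qquad f=\omega F,\qquad\omega_k=\omega/\lambda_k.$$
Then $\sum\omega_k^2\leq c_0^2$ and $\eta\sum\omega_k\leq c_0$. Define
$$z_0=1/10,\qquad z_k=z_{k-1}/(1+\ii\omega_k),\qquad x_0=u(z_0)\in K.$$
Note that $0.09\leq|z_k|\leq0.1$ for $k\leq N$. We construct $x_k$ by induction, and we write $a_k=a(x_k)$ and
$$V_k=\varphi(x_k)+|a_k-z_k|^2=P_{z_k}(x_k)-1+|z_k|^2.$$
By Lemma \ref{coordinates} (ii), $V_0=O(\eta)$.

Suppose that $x_{k-1}\in K$. For $|w|\leq\frac12$, let $y_w$ be the minimizer on the whole of $X$ of $2\omega_kP_w+d^2(x_{k-1},\cdot)$. This function is strongly convex with constant $1+2\omega_k$, and $y_w$ is continuous in $w$ as before. Comparison with the value at $x_{k-1}$ gives
$$d^2(x_{k-1},y_w)\leq2\omega_kP_w(x_{k-1})\leq4\omega_k\leq1/100.$$
Hence $|a(y_w)|\leq0.35$ and $|w(y_w)|\leq\frac12$. By Brouwer's theorem there is $w$ with $w=w(y_w)$, and we put $x_k=y_w$. From \eqref{variance}, \eqref{Fform} and Lemma \ref{coordinates} (i), we obtain
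\begin{equation}\label{global}
2\omega_kF(x_k,y)+d^2(x_{k-1},y)-d^2(x_k,y)-s_k^2\geq0,\qquad\forall y\in X.
\end{equation}
For $y\in K$ this is \eqref{ppa}, provided that $x_k\in K$.

To prove that $x_k\in K$, take $y=u(\zeta)$ in \eqref{global} and integrate with respect to $\nu_{z_k}$. By \eqref{Pw} and parts (ii) and (iii) of Lemma \ref{coordinates},
$$V_k\leq\varphi(x_{k-1})+|a_{k-1}-z_k|^2-s_k^2+2\omega_k(\ii a_k)\cdot z_k+C\omega_k\eta.$$
Put $v=z_{k-1}-z_k=\ii\omega_kz_k$. Then $\omega_k(\ii a_k)\cdot z_k=-a_k\cdot v$. Since $v\cdot z_k=0$, we also have $|a_{k-1}-z_k|^2=|a_{k-1}-z_{k-1}|^2+2a_{k-1}\cdot v-|v|^2$. Therefore
$$V_k\leq V_{k-1}+2(a_{k-1}-a_k)\cdot v-|v|^2-s_k^2+C\omega_k\eta\leq V_{k-1}+C\omega_k\eta,$$
because $|a_{k-1}-a_k|\leq s_k$. Adding these inequalities, we get $V_k\leq C(\eta_0+c_0)$. Recall that $\varphi(x_k)\geq-C\eta$. If $\eta_0$ and $c_0$ are small enough, it follows that
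$$\varphi(x_k)\leq0.01,\qquad|a_k-z_k|\leq0.01.$$
So $Q(x_k)\leq1.01+0.11^2<26/25$, and $x_k\in K$. This completes the induction.

Finally, take $y=u(-\ii z_N/|z_N|)$. By Lemma \ref{coordinates},
$$F(x_N,y)\leq-a_N\cdot z_N/|z_N|+C\eta\leq-0.08+C\eta\leq-0.06,$$
and $d(x_N,y)\leq\diam K+d(x_0,y)\leq3$. By the triangle inequality, \eqref{global} implies $\omega_NF(x_N,y)+s_Nd(x_N,y)\geq0$. Thus $s_N\geq\omega_N/50$, that is, $\lambda_Ns_N\geq\omega/50$.
\end{proof}

\section{\bf Rate of the Proximal Point Algorithm}
\noindent
In this section, we show that no monotone problem is essentially slower than those of Section 3 or a linear problem on a segment. Let $f$ satisfy $P1$, $P3$ and $P4$. Let $x_0,\dots,x_N$ satisfy \eqref{ppa} with $\lambda_k=1$, and let $x^*\in S(f,K)$ with $d(x_0,x^*)\leq R$. The scheme \eqref{ppa} says that
$$e_k(y):=2f(x_k,y)+d^2(x_{k-1},y)-d^2(x_k,y)-s_k^2\geq0,\qquad\forall y\in K.$$
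Note that $e_k(x_k)=0$. Put $D_h(k)=d^2(x_k,x_{k+h})$. For $k,h\geq1$ with $k+h\leq N$, $P4$ and Lemma \ref{metric} (ii) give
\begin{equation}\label{slack}
\begin{split}
0\leq e_k(x_{k+h})+e_{k+h}(x_k)&\leq D_{h+1}(k-1)+D_{h-1}(k)-2D_h(k)-s_k^2-s_{k+h}^2\\
&\leq D_h(k-1)-D_h(k).
\end{split}
\end{equation}
So $D_h(k)$, and in particular $s_k$, is nonincreasing in $k$. Since $f(x_k,x^*)\leq0$, we also have $d^2(x_k,x^*)+s_k^2\leq d^2(x_{k-1},x^*)$. As in \cite{bl}, these facts imply
\begin{equation}\label{BL}
s_N\leq R/\sqrt N,\qquad D_h(k)\leq4R^2.
\end{equation}
They also show that every block of consecutive terms of the sequence satisfies the same assumptions, with the same $R$.

In the next two lemmas we suppose that $s_1\leq1$, and we measure the straightness of the sequence over $h$ steps by
$$\rho_h(k)=D_h(k)/h^2\in[0,1].$$
The first lemma says that a sequence with almost constant speed is almost straight over short ranges.

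\begin{lemma}\label{short}
If $n,H\geq1$ and $n+H\leq N$, then $\rho_H(0)\geq s_{n+H}^2-H^2/(2n)$.
\end{lemma}

\begin{proof}
Let $S_h=\sum_{k=1}^nD_h(k)$ and $B=ns_{n+H}^2-H^2/2$. For $1\leq h<H$, we sum the first line of \eqref{slack} over $1\leq k\leq n$ and use $D_{h+1}(0)\leq H^2$. This gives $S_{h+1}+S_{h-1}-2S_h\geq2B$. Since $S_0=0$ and $S_1\geq B$, it follows that $BH^2\leq S_H\leq nD_H(0)$.
\end{proof}

The second lemma doubles the range when $X$ has no large $\eps$-squares. This is where $P3$ is used.

\begin{lemma}\label{double}
Let $\eps>0$ and $\sigma_X(\eps)<\varrho<\infty$. Let $h\geq2$ be even, $n\geq1$ and $n+2h\leq N$. If $\rho_h(n+h)\geq3/4$, then
$$\rho_{2h}(0)\geq\rho_h(n+h)-C\Big[\frac hn+\frac{\varrho^2}{h^2}+\Big(\frac{\varrho^2}{\eps hn}\Big)^{2/3}\Big].$$
\end{lemma}

\begin{proof}
For $1\leq k\leq n$, consider the triple $(x;y,z)=(x_{k+h};x_k,x_{k+2h})$ in $K$, and denote its $\delta$ and $\delta^*$ by $\delta_k$ and $\delta_k^*$. The nonnegative function $E=\sum_{j=1}^he_{k+h+j}$ on $K$ is the sum of a convex function and $d^2(x,\cdot)-d^2(z,\cdot)$. Hence
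$$\delta_k\leq\tfrac12E(y)+\tfrac12E(z)-E(m)\leq\frac12\sum_{j=1}^h\big(e_{k+h+j}(x_k)+e_{k+h+j}(x_{k+2h})\big).$$
For fixed $j$, \eqref{slack} bounds the sums over $k$ of the last two terms by telescoping sums, which are at most $(h+j)^2$ and $(h-j)^2$ respectively. So $\sum_k\delta_k\leq\frac52h^3$. Moreover $\delta_k^*-\delta_k=\frac12(D_h(k)-D_h(k+h))$, and the sum of these numbers is at most $\frac12h^3$. We can therefore fix $k\leq n$ with $\delta_k^*\leq3h^3/n$.

Put $y_j=x_{k+jh/2}$ for $0\leq j\leq4$. Consecutive points $y_j$ are at most $h/2$ apart. By the hypothesis and Lemma \ref{metric} (ii),
$$\tfrac32h^2\leq d^2(y_0,y_2)+d^2(y_1,y_3)\leq\tfrac12h^2+h\,d(y_0,y_3).$$
So $d(y_0,y_3)\geq h$ and $2\beta=d(y_0,y_4)\geq h/2$. Now Corollary \ref{thin} gives
$$h^2\big(\rho_h(k)-\rho_{2h}(k)\big)=\delta_k^*+\mu^2\leq C\Big[\frac{h^3}n+\varrho^2+\Big(\frac{\varrho^2h^2}{\eps n}\Big)^{2/3}\Big].$$
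Since $\rho_{2h}(0)\geq\rho_{2h}(k)$ and $\rho_h(k)\geq\rho_h(n+h)$, the lemma follows.
\end{proof}

\begin{proposition}\label{upper}
If $\eps>0$ and $\sigma_X(\eps)<\varrho<\infty$, then
$$s_N\leq C\Big(\frac RN+\frac\varrho{\eps N}+\frac\varrho{\sqrt N}\Big).$$
\end{proposition}

\begin{proof}
First we show that if $0.95s<s_N\leq s_1\leq s\leq R$, then
\begin{equation}\label{level}
N\leq C\Big(\frac{R+\varrho/\eps}s+\frac{\varrho^2}{s^2}\Big).
\end{equation}
By scaling, let $s=1$, so that $R\geq1$. Let $L\geq1$ be an absolute constant, to be fixed below. Let $H$ be the least even integer with $H\geq L\varrho$, let $h_j=2^jH$, and let $J\geq0$ be the least integer with $h_J\geq4R$. For $0\leq j<J$, put
$$n_j=\big\lceil L2^{(J-j)/2}h_j+2^{-j/2}\varrho/\eps\big\rceil.$$
With $h=h_j$ and $n=n_j$, the error term in Lemma \ref{double} is at most
$$C\big[2^{-(J-j)/2}L^{-1}+4^{-j}L^{-2}+2^{-j/3}L^{-2/3}\big].$$
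We fix $L$ so large that the sum of these errors over $j$ is at most $0.1$, whatever the value of $J$. Define
$$k_J=0,\qquad k_j=k_{j+1}+n_j+h_j,\qquad M=k_0+10H^2+H.$$
If $J\geq1$, then $h_J<8R$. So in all cases $k_0\leq C(R+\varrho/\eps)$ and $M\leq C(R+\varrho/\eps+\varrho^2)$.

Suppose that $N\geq M$. Lemma \ref{short}, applied to the block that starts at $x_{k_0}$ with $n=10H^2$, gives $\rho_{h_0}(k_0)\geq0.85$. Next we apply Lemma \ref{double} to the blocks that start at $x_{k_1},\dots,x_{k_J}$, in this order. All the indices involved are at most $k_0+H$, because $k_j+h_j$ decreases with $j$. By induction, $\rho_{h_j}(k_j)$ is at least $0.85$ minus the sum of the first $j$ errors, and so it is at least $3/4$. But $\rho_{h_J}(0)\leq4R^2/h_J^2\leq1/4$ by \eqref{BL}. This contradiction shows that $N<M$, which proves \eqref{level}.

In the general case we may assume that $s_N>0$. Put $t_j=0.95^jR$ for $j\geq0$. The indices $k$ with $t_{j+1}<s_k\leq t_j$ are consecutive, and \eqref{level} with $s=t_j$ bounds their number. Adding these bounds over all $j$ with $t_j\geq s_N$, we get
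$$N\leq C\Big(\frac{R+\varrho/\eps}{s_N}+\frac{\varrho^2}{s_N^2}\Big),$$
which implies the assertion.
\end{proof}

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ such that for every Hadamard space $X$, every finite $R$ with $0<R\leq\diam X$ and every $N\geq1$,
$$c\Big(\frac RN+\frac{\min\{R,\sigma_X(N^{-1/2})\}}{\sqrt N}\Big)\leq W_X(N,R)\leq C\Big(\frac RN+\frac{\min\{R,\sigma_X(N^{-1/2})\}}{\sqrt N}\Big).$$
The lower bound holds already for Lipschitz bifunctions that satisfy $f(x,y)=-f(y,x)$ and are $\triangle$-upper semicontinuous in the first variable.
\end{theorem}

\begin{proof}
Put $\eps=N^{-1/2}$ and $b=\min\{R,\sigma_X(\eps)\}$. If $\sigma_X(\eps)\geq R$, the upper bound follows from \eqref{BL}. Otherwise we let $\varrho$ decrease to $\sigma_X(\eps)$ in Proposition \ref{upper}.

For the lower bound, first let $K$ be a geodesic segment of length $R/2$, identified with $[0,R/2]$, and let $f(x,y)=\frac R{2N}(y-x)$. Then $0\in S(f,K)$, and the points $x_k=\frac R2(1-\frac kN)$ satisfy \eqref{ppa}. Hence $W_X(N,R)\geq R/(2N)$. This is enough if $b=0$. It is also enough if $\eps>\eta_0$, since then $N$ is bounded by an absolute constant. In the remaining case, $X$ contains an $\eps$-square of side at least $b/2$. By Theorem \ref{scales} (i), it contains an $\eps$-flat disc of radius $r=cb\leq R$. Theorem \ref{lower} with $T=\Sigma=N$ then gives $W_X(N,R)\geq cb/\sqrt N$.
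\end{proof}

\begin{problem}
Theorem \ref{lower} allows arbitrary parameters, but our upper bound needs a constant one. Is the order of the worst-case residual determined by $\sigma_X$ for every sequence $\{\lambda_k\}$?
\end{problem}

\section{\bf Applications to Trees, Negative Curvature and Surfaces}
\noindent
In this section, we deduce from Theorem \ref{main} which rates are possible. Throughout, $R$ is finite and $0<R\leq\diam X$. For positive sequences, $v_N\asymp w_N$ means that $v_N/w_N$ lies between two positive constants that do not depend on $N$.

\begin{theorem}\label{gap}
If $X$ is an $\mathbb R$-tree, then $W_X(N,R)\asymp1/N$. For every other Hadamard space, $\sigma_X(1/8)>0$ and
$$W_X(N,R)\geq c\min\{R,\sigma_X(1/8)\}\,N^{-3/4},\qquad\forall N\geq1.$$
\end{theorem}

\begin{proof}
By Theorem \ref{scales} (ii) and the monotonicity of $\sigma_X$, we have $\sigma_X(N^{-1/2})\geq cN^{-1/4}\sigma_X(1/8)$ for all $N$. Now use Theorem \ref{scales} (iii) and Theorem \ref{main}.
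\end{proof}

\begin{remark}
There is a similar lower bound for arbitrary parameters. Suppose that $X$ is not an $\mathbb R$-tree, and put $b=\min\{R,\sigma_X(1/8)\}$ and $\eta=\eta_0\sqrt\Sigma/T\leq\eta_0$. By Theorem \ref{scales} (i), $X$ contains an $\eta$-flat disc of radius $cb\sqrt\eta\leq R$. Theorem \ref{lower} then gives a problem with $\lambda_Ns_N\geq cb\,T^{-1/2}\Sigma^{-1/4}$.
\end{remark}

\begin{lemma}\label{hyperbolic}
Let $\eps<1/64$. If three vertices of an $\eps$-square of side $\ell$ lie in a convex subset of $X$ which is {\rm CAT($-\kappa$)}, then $\ell\leq8\sqrt{\eps/\kappa}$.
\end{lemma}

\begin{proof}
We may suppose that the three vertices are $p_1,p_2,p_3$, and we consider the triple $(p_2;p_1,p_3)$. The subset is also CAT($-\kappa'$), where $\kappa'=\min\{\kappa,\ell^{-2}\}$. We rescale so that $\kappa'=1$, and then $\ell\leq1$. Let $\Phi(t)=\cosh\sqrt t$. Comparison with the median of a hyperbolic triangle gives $\cosh\beta\cosh\mu\leq\Phi(\beta^2+\mu^2+\delta^*)$. Since $\Phi''\geq1/12$,
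$$\cosh\beta\cosh\mu=\tfrac12\Phi((\beta+\mu)^2)+\tfrac12\Phi((\beta-\mu)^2)\geq\Phi(\beta^2+\mu^2)+\tfrac16\beta^2\mu^2.$$
As $\Phi'\leq2/3$ on $[0,1]$, we get $\delta^*\geq\beta^2\mu^2/4$. By Lemma \ref{square}, $\ell^2\leq64\eps$. In the original scale this reads $\min\{\kappa\ell^2,1\}\leq64\eps<1$.
\end{proof}

By this lemma and Theorem \ref{main}, the order $N^{-3/4}$ in Theorem \ref{gap} is attained by every complete CAT($-\kappa$) space that is not an $\mathbb R$-tree. We can now give the complete list of rates.

\begin{theorem}\label{list}
For a positive sequence $\{w_N\}$, the following are equivalent:\\
i) there are a Hadamard space $X$ and $R$ such that $W_X(N,R)\asymp w_N$;\\
ii) either $w_N\asymp1/N$, or $w_N\asymp v_N$ for a positive sequence such that $N^{1/2}v_N$ is nonincreasing and $N^{3/4}v_N$ is nondecreasing.\\
In this case $X$ can be chosen compact. In particular, $N^{-\gamma}$ is such a rate if and only if $\gamma\in[\frac12,\frac34]\cup\{1\}$.
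\end{theorem}

\begin{proof}
(i) $\Rightarrow$ (ii). By Theorem \ref{gap}, we may assume that $X$ is not an $\mathbb R$-tree. Put $\psi=\min\{R,\sigma_X\}$ and
$$\phi(\eps)=\sup_{0<t\leq1/8}\psi(t)\min\{1,\sqrt{\eps/t}\}.$$
Then $\phi$ is positive and nondecreasing, and $\phi(\eps)/\sqrt\eps$ is nonincreasing. By Theorem \ref{scales} (ii), $\psi\leq\phi\leq C\psi$ on $(0,1/8]$. The sequence $v_N=N^{-1/2}\phi(N^{-1/2})$ has the required monotonicity properties. Since $v_N\geq v_1N^{-3/4}$, Theorem \ref{main} gives $W_X(N,R)\asymp v_N$.

(ii) $\Rightarrow$ (i). A segment has the rate $1/N$. Given $\{v_N\}$, put
$$r_n=n^{1/2}v_n,\qquad\eps_n=n^{-1/2},\qquad\kappa_n=\eps_n/r_n^2.$$
Both $\{r_n\}$ and $\{\kappa_n\}$ are nonincreasing. If $r_n$ does not tend to zero, then $v_N\asymp N^{-1/2}$, which is the rate of a Euclidean disc. Otherwise, let $X_n$ be a closed disc of radius $r_n$ in the plane of curvature $-\kappa_n$, and let $X$ be obtained by identifying the centers of all these discs. This space is compact, and it is CAT(0) by \cite[II.11.3]{bh}. By Theorem \ref{main}, it suffices to show that
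$$r_N\leq\sigma_X(\eps_N)\leq8r_N\qquad\text{for all large }N.$$

The endpoints of two perpendicular diameters of $X_N$ form a quadrilateral with diagonals $2r_N$ and sides $\ell\geq r_N$, where $\cosh(\sqrt{\kappa_N}\,\ell)=\cosh^2\sqrt{\eps_N}$. So $4r_N^2/\ell^2=2-\eps_N/3+O(\eps_N^2)$, and this is an $\eps_N$-square for large $N$.

Conversely, take an $\eps_N$-square of side $\ell$, with $\eps_N<1/64$. Suppose that no disc $X_n$ contains three of its vertices. Then the vertices in each disc, together with the center, embed isometrically in a tripod. Gluing these tripods, we embed the square in a tree, contrary to \eqref{fourpoint}. So three vertices lie in some $X_n$. If $n\geq N$, then $\ell\leq2r_n\leq2r_N$, because $X_n$ contains a diagonal. If $n<N$, then Lemma \ref{hyperbolic} gives $\ell\leq8\sqrt{\eps_N/\kappa_n}\leq8\sqrt{\eps_N/\kappa_N}=8r_N$.
\end{proof}

Intermediate exponents also occur on smooth surfaces. It is enough that the curvature vanishes at one point.

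\begin{proposition}
Let $b\geq0$ be an even integer, and let $X$ be the disc $\{t\leq1\}$ with the Riemannian metric $dt^2+(t+t^{b+3})^2d\vartheta^2$ in polar coordinates. Then
$$W_X(N,R)\asymp N^{-\frac{b+3}{2b+4}}.$$
\end{proposition}

\begin{proof}
The Gauss curvature is $\mathcal K=-(b+3)(b+2)t^b/(1+t^{b+2})$. So $X$ is a closed ball in a Hadamard surface, and $|\mathcal K|\geq t^b$ on $X$. By Theorem \ref{main}, it suffices to show that $\sigma_X(\eps)$ is of order $\eps^{1/(b+2)}$ as $\eps\to0$.

The four points with $t=r$ and $\vartheta\in\frac\pi2\mathbb Z$ have diagonals $2r$ and sides at most $\sqrt2\,r(1+r^{b+2})$. Hence $\sigma_X(4r^{b+2})\geq r$ for $0<r\leq1$.

Conversely, take an $\eps$-square of side $\ell$, with $\eps\leq1/8$. Lemma \ref{square} and the proof of Proposition \ref{triangle} give points $m,q,q'$ such that $A=\angle_m(q,q')\geq1$ and $m$ is at distance at least $a=\ell/64$ from $[q,q']$. By \eqref{deficit}, $\cang_m(q,q')\leq A+C\eps$. For $\tau\leq a$, let $\Omega_\tau\subset X$ be the sector with vertex $m$ and radius $\tau$ between $[m,q]$ and $[m,q']$, and let $\Lambda(\tau)$ be the length of its arc. The Jacobi equation gives $\Lambda'(\tau)=A+\int_{\Omega_\tau}|\mathcal K|$. Parts (i) and (ii) of Lemma \ref{angles}, applied to polygons inscribed in the arc, give $\Lambda(a)\leq a\cang_m(q,q')$. It follows that $\int_{\Omega_{a/2}}|\mathcal K|\leq C\eps$.

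The area of $\Omega_{a/2}$ is at least $a^2/8$, and the area of $\{t\leq a/12\}$ is at most $2\pi(a/12)^2\leq a^2/16$. Therefore $(a/12)^ba^2/16\leq C\eps$. So $\ell$ is at most a constant, depending only on $b$, times $\eps^{1/(b+2)}$.
\end{proof}

\end{document}
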